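# A SHARP DEPTH-INDEPENDENT MODULUS OF CONTINUITY FOR HYPERGRAPH CONVOLUTIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hypergraph convolutional network (HGCN) reuses its hyperedge weights in all $K$ layers, both to aggregate and to normalize. Existing bounds charge a weight perturbation once per layer, so a relative change $\epsilon$ costs $K\epsilon$. We determine the true cost for ReLU networks. Relative to the input norm times the product of the layer norms, the worst-case output change is
$$\Theta\Big(\epsilon\sqrt{\log\min\{K,1/\epsilon\}}\Big).$$
The constants do not depend on width, degrees, hyperedge sizes, or spectral gap. HGCNs of all depths therefore share one modulus of continuity, $\epsilon\sqrt{\log(1/\epsilon)}$, although they share no Lipschitz constant. Degree normalization causes the logarithm, which disappears when degrees are preserved. For general Lipschitz activations, the optimal Lipschitz constant grows as $\sqrt K$ instead of $\sqrt{\log K}$. As an application, we sharpen the hyperedge terms in adversarial generalization bounds for two-stream SGD.

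## 1 INTRODUCTION

HGCNs propagate features with a degree-normalized operator (Zhou et al., 2006; Feng et al., 2019). Anonymous (2026) studies what happens when the hyperedge weights in this operator are learned. That analysis bounds the change in the operator and then adds up its effect over the layers. The resulting hyperedge-gradient bound is linear in depth even when every layer is nonexpansive.

However, all layers see the same perturbation, and a given layer is sensitive to it only while the signal is still being smoothed. This suggests a question. *Can a deep network turn an arbitrarily small relative change of its hyperedge weights into a constant change of its output?*

For ReLU networks with nonexpansive layers, it cannot. We find the largest possible amplification, up to an absolute constant, at every depth and every perturbation size.

**Contributions.**

- **A depth-independent upper bound.** Theorem 1 replaces $K\epsilon$ by $\epsilon\sqrt{\log\min\{K,1/\epsilon\}}$. It needs only spectrally close Laplacians and close degrees, so the hyperedges themselves may change.
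- **A matching construction.** Theorem 2 attains this order with orthogonal layer matrices on nearly regular hypergraphs with hyperedges of size at most six.
- **Training and other activations.** Corollary 1 removes degree imbalance from the hyperedge-gradient bound and reduces its factor $K$ to $\sqrt{\log K}$. Proposition 1 shows that this rate fails without positive homogeneity.

## 2 RELATED WORK

**Perturbation bounds.** The closest results are the HGCN bounds of Anonymous (2026) and Proposition 3 of Kenlay et al. (2021). The latter bounds the output change of a ReLU graph network by $K\|\mathbf P-\widehat{\mathbf P}\|_2$ times the input and layer norms. The relative-perturbation bound of Gama et al. (2020) also has a factor linear in depth, and the spectral-sparsification bound of Krishnagopal (2026) sums one term per layer. In our setting, such estimates become trivial once $K$ is of order $1/\epsilon$.

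**Analytic tools.** For linear heat flows, estimates that are uniform in time follow from analytic perturbation theory (Kato, 1966), which does not apply across a ReLU. We use the monotonicity of Dirichlet energy known from oversmoothing (Oono & Suzuki, 2020; Cai & Wang, 2020). Our $\sqrt{\log K}$ estimate parallels path-length bounds for gradient descent (Gupta et al., 2021).

Removing $K$ combines doubling of variables (Kružkov, 1970), the variance argument behind Zarantonello's (1971) inequality, and a Carleson-measure reduction like that in the Kato square-root problem (Auscher et al., 2002). The weights in Lemma 4 follow the Bellman-function approach to Carleson embedding (Nazarov et al., 1999). We prove every version that we use.

**Norm-constrained ReLU networks.** Our lower bound approximates a fold by slowly rotating projections. This device is from Murari et al. (2026, Appendix A).

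## 3 PRELIMINARIES AND PERTURBATION FRAMEWORK

### 3.1 Hypergraph and HGCN Architecture

Let $H\ge0$ be an incidence matrix with positive row and column sums, and let $W_e=\operatorname{diag}(w_e)$ have positive entries. The diagonal matrices $D_e$ and $D_v$ contain $d_e=\sum_vH_{ve}$ and $d_v=\sum_eH_{ve}w_e$. Put
$$L=D_v-HW_eD_e^{-1}H^\top,\qquad \mathbf P=I-D_\mu^{-1/2}LD_\mu^{-1/2},\qquad D_\mu=\operatorname{diag}(\mu).$$
Native propagation has $\mu_v=d_v$. Loopless clique expansion, with binary $H$ and pair weights $w_e/d_e$, has $\mu_v=L_{vv}$. The network is
$$X^{(0)}=X,\qquad X^{(\ell)}=\sigma\big(\mathbf PX^{(\ell-1)}W^{(\ell-1)}\big),\quad \ell=1,\dots,K,$$
where the entrywise activation may vary with the layer. We measure outputs against
$$B=\|X\|_F\prod_{\ell=0}^{K-1}\|W^{(\ell)}\|_2 .$$
The constants $c,C$ and those hidden by $\lesssim,\gtrsim$ are absolute.

### 3.2 Assumptions A1–A2

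- **A1 (Propagation).** The matrix $L$ is a weighted graph Laplacian, $L_{vv}\le\mu_v$, and $L\preceq\frac32D_\mu$.
- **A2 (Activation).** Each activation is 1-Lipschitz and positively homogeneous. Examples are ReLU, leaky ReLU, and the identity.

Native propagation always satisfies A1, since $L\preceq D_v$. Loopless clique expansion satisfies it when all hyperedges have at least three nodes, since then $\mu_v\ge\frac23d_v$. Our statements about clique expansion refer to this case.

### 3.3 Perturbation Model

Call $(L,\mu)$ and $(\widehat L,\widehat\mu)$ *$\epsilon$-close* if
$$e^{-\epsilon}L\preceq\widehat L\preceq e^\epsilon L,\qquad e^{-\epsilon}\mu\le\widehat\mu\le e^\epsilon\mu .$$
This holds whenever $H$ is fixed and $\|\log\widehat w-\log w\|_\infty\le\epsilon$. A relative budget is natural because rescaling all weights leaves $\mathbf P$ unchanged. We write $\widehat X^{(K)}$ for the perturbed output, with the same input, layer matrices, and activations.

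## 4 MAIN RESULTS

### 4.1 A Bound for All Depths

**Theorem 1 (Depth-independent continuity).** *Let two $\epsilon$-close pairs satisfy A1, and assume A2. For $K\ge2$ and $0<\epsilon\le\frac12$,*
$$\|X^{(K)}-\widehat X^{(K)}\|_F\le CB\,\epsilon\sqrt{\log\min\{K,1/\epsilon\}}.\tag{1}$$
*If $\widehat\mu=\mu$, the bound improves to $CB\epsilon$.*

The proof is in Appendix A.

**Remark 1 (Mechanism).** A degree change alters the local speed of diffusion. Each dyadic range of layers then contributes an error, and these errors are square-summable. This gives $\sqrt{\log K}$. To remove $K$, we compare one network at layer $k$ with the other smoothed for time $\epsilon^2k$. The remaining error involves the degree change only at time scales between $\epsilon^2k$ and $k$. Each scale is therefore charged in only $O(\log(1/\epsilon))$ dyadic ranges.

### 4.2 Sharpness on a Constructed Family

**Theorem 2 (Matching lower bound).** *Fix either propagation rule, $K\ge2$, and $0<\epsilon\le\frac12$. There are a hypergraph with hyperedge sizes in $\{3,6\}$, weights with $\|\log\widehat w-\log w\|_\infty\le\epsilon$, an input $X\ne0$, and a $K$-layer ReLU HGCN with orthogonal layer matrices such that*
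$$\|X^{(K)}-\widehat X^{(K)}\|_F\ge c\,\|X\|_F\,\epsilon\sqrt{\log\min\{K,1/\epsilon\}}.$$
*The width is $O(\log\min\{K,1/\epsilon\})$.*

Appendix B gives the construction. It stores $q$ slow waves on a cycle in orthogonal channels, so the input has size $\sqrt q$. The network converts each wave in turn into a rapid oscillation. An alternating degree perturbation turns that oscillation into a constant drift. All $q$ drifts accumulate in one channel and have total size of order $q\epsilon$.

### 4.3 Adversarial Generalization Bound

Consider the training setting of Anonymous (2026), with native propagation and A2. The adversarial loss $\tilde{\mathcal L}$ is a supremum over a fixed set of incidence or feature attacks. The underlying loss is $v_W$-Lipschitz in $X^{(K)}$ for the Frobenius norm, and all attacked inputs satisfy $\|X\|_F\le C_F$.

Two-stream SGD makes $T$ updates, each on a uniformly sampled one of $n$ i.i.d. examples. It uses steps $\eta_t$ for the layer matrices and $\xi_t$ for $w$, with weight-decay factor $1-2\xi_t\lambda\in[0,1]$ on $w$. Assume $\|W^{(\ell)}\|_2\le C_W$ and $w_e\ge w_{\min}$ along all runs. As in that paper, assume that the two gradients exist and are $\mu_W$- and $\mu_{W_e}$-Lipschitz, with parameters and gradients measured in the norm $\sum_\ell\|W^{(\ell)}\|_2+\|w\|_\infty$. Let Gap be the absolute value of the expected difference between population and empirical adversarial risk.

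**Corollary 1.** *Put $C_4=v_WC_FC_W^{K-1}$ and $C_e=Cv_WC_FC_W^K\sqrt{\log K}/w_{\min}$, with $K\ge2$. Then $\|\nabla_w\tilde{\mathcal L}\|_1\le C_e$, and*
$$\mathrm{Gap}\le\frac{2\max\{C_4,C_e\}}n\sum_{t=1}^T(\eta_tKC_4+\xi_tC_e)\prod_{s=t+1}^T(1+\eta_s\mu_W+\xi_s\mu_{W_e}).$$

**Remark 2 (Comparison and scope).** The earlier hyperedge-gradient bound controls only the largest coordinate. It is proportional to $KC_2$, where $C_2\ge1/w_{\min}$ grows with degree imbalance. Ours controls the sum of all coordinates and has no degree factor, but uses the Frobenius norm of $X$ in place of its spectral norm. We do not improve the layer-gradient term or the smoothness constants.

**The role of homogeneity.** By Theorems 1 and 2, the optimal Lipschitz constant in $\log w$ has order $\sqrt{\log K}$. Without homogeneity it is much larger.

**Proposition 1 (General activations).** *Allow arbitrary layer-dependent 1-Lipschitz activations with $\sigma(0)=0$. Under A1, $\|X\|_F\le1$, and $\|W^{(\ell)}\|_2\le1$, the worst-case Lipschitz constant of $\log w\mapsto X^{(K)}$, from $\ell_\infty$ to the Frobenius norm, is $\Theta(\sqrt K)$.*

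Appendix C proves both statements.

## 5 CONCLUSION

Beyond the product of layer norms, depth amplifies a relative hyperedge perturbation by at most order $\sqrt{\log(1/\epsilon)}$, and this order is attained. The lower bound is a worst-case construction with small constants and makes no claim about trained networks. We leave open the sharp modulus at bounded width, and the case of loopless operators with spectrum approaching $-1$.

## A PROOF OF THEOREM 1

### A.1 Notation and Dissipation

Functions on nodes may be vector-valued. We write $|\cdot|$ for the pointwise Euclidean norm, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $\ell^2(\mu)$. Set
$$A=D_\mu^{-1}L,\qquad Q=I-A,\qquad R_r=(I+rA)^{-1}.$$
By A1, $Q$ is a self-adjoint Markov kernel and $A$ has spectrum in $[0,\frac32]$. Each $R_r$, $r\ge0$, is Markov because it is a geometric mixture of powers of $Q$.

For a self-adjoint Markov kernel $J$, define
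$$\Gamma_J(f)(v)=\sum_uJ(v,u)|f(u)-f(v)|^2,\qquad E_J(f)=\langle f,(I-J)f\rangle=\tfrac12\langle1,\Gamma_J(f)\rangle,$$
$$V_J(f)(v)=\big(J|f|^2-|Jf|^2\big)(v)=\tfrac12\sum_{u,u'}J(v,u)J(v,u')|f(u)-f(u')|^2 .$$
Write $E=E_Q$, with bilinear form $E(f,g)=\operatorname{tr}(f^\top Lg)$. The spectral theorem gives $\|Af\|^2\lesssim E(f)\lesssim\|f\|^2$, as well as
$$\|Qf\|^2\le\|f\|^2-\tfrac12E(f),\qquad E(Qf)\le E(f)-\tfrac12\|Af\|^2,\tag{2}$$
$$\|f-R_rf\|^2\le E_{R_r}(f)\le\min\{\|f\|^2,\,rE(f)\}.\tag{3}$$
For scalar $g$, splitting the difference of a product gives
$$E_J(gf)\le\langle\Gamma_J(g),|f|^2\rangle+2\|g\|_\infty^2E_J(f).\tag{4}$$

By homogeneity, assume $\|X\|_F=\|W^{(\ell)}\|_2=1$. Homogeneity also shows that $f_k=D_\mu^{-1/2}X^{(k-1)}$ satisfies
$$f_{k+1}=\phi_k(Qf_k),\qquad\|f_1\|=1.\tag{5}$$
Here $\phi_k(p)=\sigma(pW^{(k-1)})$ acts at each node, is 1-Lipschitz, and fixes $0$. For $k>K$, let $\phi_k$ be the identity.

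**Lemma 1 (Dissipation).** *Let $\alpha_k^2=E(f_k)+k\|Af_k\|^2$. Then $\sum_k\alpha_k^2\lesssim1$ and $kE(f_k)\lesssim1$.*

*Proof.* The maps $\phi_k$ increase neither $\|\cdot\|$ nor $E$. By (2), $E(f_k)$ is nonincreasing, $\sum_kE(f_k)\le2$, and $\sum_{k\ge j}\|Af_k\|^2\le2E(f_j)$. Sum the last inequality over $j$. ∎

### A.2 Reduction to a Change of Degrees

Both outputs have norm at most one, so we may assume $\epsilon\le1/10$. The perturbed flow is nonexpansive in $\ell^2(\widehat\mu)$. Changing the input and output factors $D_\mu^{\mp1/2}$ therefore costs $O(\epsilon)$, and it suffices to compare flows (5) with the same $f_1$. We denote the second flow by $g_k$, and use primes for its operators and inner product.

First suppose $\mu'=\mu$. Put $y_k=g_k-f_k$ and $b_k=(A-A')f_k$. Spectral closeness gives
$$|\langle z,b_k\rangle|\lesssim\epsilon\,\alpha_kE'(z)^{1/2}\quad\text{for all }z.$$
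Taking $z=b_k$ gives $\|b_k\|\lesssim\epsilon\alpha_k$. By (2),
$$\|y_{k+1}\|^2\le\|Q'y_k+b_k\|^2\le\|y_k\|^2-\tfrac12E'(y_k)+C\epsilon\alpha_kE'(y_k)^{1/2}+C\epsilon^2\alpha_k^2 .$$
Thus $\|y_k\|^2$ increases by $O(\epsilon^2\alpha_k^2)$ at step $k$. Lemma 1 proves the degree-preserving claim.

In general, pass through $(e^{-\epsilon}\widehat L,\mu)$, which satisfies A1. This costs $O(\epsilon)$ by the case just proved. The target kernel is that of $(e^{-\epsilon}\widehat L,e^{-\epsilon}\widehat\mu)$. After renaming the pairs and doubling $\epsilon$, it remains to treat
$$L'=L,\qquad\mu'=(1+\epsilon G)\mu,\qquad|G|\le1 .$$
Now $E'=E$ and $A'=aA$, where $a=(1+\epsilon G)^{-1}\le2$. Nonexpansiveness and Lemma 1 give
$$\|g_{K+1}-f_{K+1}\|\lesssim\epsilon\sum_{k\le K}\|Af_k\|\le\epsilon\sum_{k\le K}\frac{\alpha_k}{\sqrt k}\lesssim\epsilon\sqrt{\log K}.\tag{6}$$
The rest of this appendix proves the bound that is independent of $K$.

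### A.3 Comparison with a Smoothed Flow

Put $\delta=\epsilon^2$, $\Lambda=\log(1/\delta)\ge1$, and $S_k=R_{\delta k}$. Redefine
$$y_k=g_k-S_kf_k,\qquad b_k=(1-a)AS_kf_k+\delta AS_kS_{k+1}Qf_k .$$
Then $\|b_k\|\lesssim\epsilon\alpha_k$. Since $S_k-S_{k+1}=\delta AS_kS_{k+1}$,
$$Q'g_k-S_{k+1}Qf_k=Q'y_k+b_k .$$

**Lemma 2 (Passing through the activation).** *Pointwise, $|y_{k+1}|^2\le|Q'y_k+b_k|^2+e_k$, where $e_k\ge0$ and $\sum_k\langle1,e_k\rangle\lesssim\delta$.*

*Proof.* For all nodes $u,v$,
$$|g_{k+1}(v)-f_{k+1}(u)|^2\le|Q'g_k(v)-Qf_k(u)|^2 .$$
Average over $u$ with weights $S_{k+1}(v,u)$, and split each side into a squared mean and a variance. This gives the inequality with
$$e_k=V_{S_{k+1}}(Qf_k)-V_{S_{k+1}}(f_{k+1}).$$
The pairwise formula for $V$ shows that $e_k\ge0$.

Let $\nu_k=\langle1,V_{S_k}(f_k)\rangle=\langle f_k,(I-S_k^2)f_k\rangle$. The operator $Q$ is a contraction commuting with $S_{k+1}$, and $S_k^2-S_{k+1}^2\preceq2\delta A$. Hence
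$$\langle1,e_k\rangle\le\nu_k-\nu_{k+1}+2\delta E(f_k).$$
Sum over $k$, using $\nu_1\le2\delta E(f_1)$ and Lemma 1. ∎

**Lemma 3 (Carleson estimate).** *There are functions $\kappa_k\ge0$ satisfying, pointwise,*
$$k\kappa_k\le1,\qquad R_k'\sum_{j\le k}\kappa_j\le1,\tag{7}$$
*such that, for every $z$,*
$$|\langle z,b_k\rangle'|\lesssim\epsilon\sqrt\Lambda\,\alpha_k\big(E(z)+\langle\kappa_k,|z|^2\rangle'\big)^{1/2}.\tag{8}$$

*Proof.* Define
$$G_r=R_rG,\qquad\Gamma_r=\Gamma_{R_r}(G_r),\qquad\kappa_k=\frac a{8\Lambda k}\int_{\delta k}^k\Gamma_r\frac{dr}r .$$
Since $\Gamma_r\le4$ and $a\le2$, we have $k\kappa_k\le1$.

Expanding the square in $\Gamma_r$ and using $r\partial_rG_r=-(I-R_r)G_r$ gives
$$\Gamma_r=-rAR_r(G_r^2)-r\partial_r(G_r^2).$$
With $F=\int_0^kR_r(G_r^2)\,dr\in[0,k]$, it follows that
$$R_k'\Big(a\int_0^k\Gamma_r\frac{dr}r\Big)=\frac{R_k'F-F}k+R_k'\big(a(G^2-G_k^2)\big)\le3 .$$
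For each $r>0$, the sum of $1/j$ over integers $j\in[r,r/\delta]$ is at most $1+\Lambda\le2\Lambda$. Exchanging the sum and the integral proves (7).

For (8), put $h=(I+\delta S_{k+1}Q)f_k$. Since $(1+\epsilon G)(1-a)=\epsilon G$,
$$\langle z,b_k\rangle'=\epsilon\langle Gz,AS_kh\rangle+\delta E(z,S_kS_{k+1}Qf_k).$$
The last term is at most $\delta\alpha_kE(z)^{1/2}$ in absolute value. Also $\langle h,A(I+kA)h\rangle\le4\alpha_k^2$, so Cauchy–Schwarz gives
$$|\langle Gz,AS_kh\rangle|\le2\alpha_k\langle Gz,AR_kS_k^2(Gz)\rangle^{1/2}.$$
For $\lambda\ge0$, direct integration shows that
$$\int_{\delta k}^k\frac{\lambda\,dr}{(1+r\lambda)^3}=\frac{(1+\delta k\lambda)^{-2}-(1+k\lambda)^{-2}}2\ge\frac{(1-\delta)k\lambda}{2(1+k\lambda)(1+\delta k\lambda)^2}.$$
By the spectral theorem,
$$\langle Gz,AR_kS_k^2(Gz)\rangle\lesssim\frac1k\int_{\delta k}^kE_{R_r}\big(R_r(Gz)\big)\frac{dr}r .\tag{9}$$
Jensen's inequality and $|G|\le1$ give $|R_r(Gz)-G_rz|^2\le\Gamma_{R_r}(z)$. Together with (3) and (4), this yields
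$$E_{R_r}\big(R_r(Gz)\big)\lesssim\langle\Gamma_r,|z|^2\rangle+rE(z).$$
The right side of (9) is therefore $\lesssim\Lambda\langle\kappa_k,|z|^2\rangle'+E(z)$. This proves (8). ∎

### A.4 A Weighted Norm That Absorbs the Error

The next lemma concerns only the primed pair, so we omit primes in its statement and proof.

**Lemma 4 (Weights).** *If $\kappa_k\ge0$ satisfy (7), there are functions $1\le m_k\le C$, $k\ge0$, with the following property. For every $k\ge1$ and every $y$, writing $z=m_kQy$,*
$$\langle m_{k-1},|y|^2\rangle-\langle m_k,|Qy|^2\rangle\ge c\big(E(z)+\langle\kappa_k,|z|^2\rangle\big).$$

*Proof.* Let $\bar Q=(I+Q)/2$. Entrywise,
$$R_k\bar Q=R_k-\frac{I-R_k}{2k}\le\Big(1+\frac1{2k}\Big)R_k .$$
Thus $R_k\bar Q^i\le2R_k$ for $i\le k$. By (7), the functions
$$p_k=3-R_k\sum_{j\le k}\bar Q^{k-j}\kappa_j,\qquad p_0=3,$$
take values in $[1,3]$.

Fix $k$ and write $p=p_{k-1}$. Then $p_k=Jp-R_k\kappa_k$, where
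$$J=\bar QR_kR_{k-1}^{-1}=\bar Q\Big(\frac{k-1}kI+\frac1kR_k\Big)$$
is a self-adjoint Markov kernel. Entrywise $J\ge(I+Q)/4$; for $k=1$, use $R_1\ge I/2$. The spectral theorem gives $E_J\le\frac32E$. Set
$$Y=\langle\Gamma_J(p)+R_k\kappa_k,|y|^2\rangle+E(y).$$

*Changing the weight.* We have $V_J(p)(v)\ge J(v,v)\Gamma_J(p)(v)$ and $Jp+p_k\ge2$. Hence
$$p^2-p_k^2\ge(I-J)(p^2)+\tfrac14\Gamma_J(p)+2R_k\kappa_k .$$
Writing the next pairing as a sum over pairs of nodes and applying Cauchy–Schwarz gives
$$|\langle(I-J)(p^2),|y|^2\rangle|\lesssim\langle\Gamma_J(p),|y|^2\rangle^{1/2}E_J(y)^{1/2}.$$
Since $E(y)\le Y$, we obtain
$$\langle p^2-p_k^2,|y|^2\rangle\ge Y/4-C\sqrt{YE(y)}.\tag{10}$$

*Applying $Q$.* From (4) and $Q\le4J$, we get $E(p^2y)\lesssim Y$. Since $R_k\kappa_k\le1$, we also have
$$(p_k-p)^2\le2\Gamma_J(p)+2R_k\kappa_k .$$
Thus $\|(p_k^2-p^2)y\|^2\lesssim Y$, and so $E(p_k^2y)\lesssim Y$. Consequently,
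$$\langle p_k^2,|y|^2-|Qy|^2\rangle=2E(p_k^2y,y)-\langle p_k^2,|Ay|^2\rangle\ge-C\sqrt{YE(y)}.\tag{11}$$

The sum of (10) and (11) is at least $Y/8-C_0E(y)$ for an absolute $C_0>0$. Take $m_k=2C_0+p_k^2$. By (2), the left side of the lemma is at least $Y/8$.

Finally, $z=m_ky-m_kAy$ gives $E(z)\lesssim Y$. Using $|R_ky|^2\le R_k|y|^2$, $\kappa_k\le1/k$, and (3),
$$\langle\kappa_k,|z|^2\rangle\lesssim\langle R_k\kappa_k,|y|^2\rangle+\frac1k\|y-R_ky\|^2+\|Ay\|^2\lesssim Y .\qquad∎$$

**Completion of the proof.** Let $\Phi_k=\langle m_{k-1},|y_k|^2\rangle'$. Put $z=m_kQ'y_k$ and $\tau^2=E(z)+\langle\kappa_k,|z|^2\rangle'$. Lemmas 2–4 give
$$\Phi_{k+1}-\Phi_k\le-c\tau^2+C\epsilon\sqrt\Lambda\,\alpha_k\tau+C\epsilon^2\alpha_k^2+C\langle1,e_k\rangle\lesssim\epsilon^2\Lambda\alpha_k^2+\langle1,e_k\rangle .$$
By (3) and Lemma 1, $\|f_k-S_kf_k\|^2\le\delta kE(f_k)\lesssim\delta$ for every $k$. In particular, $\Phi_1\lesssim\delta$. Summing gives $\Phi_{K+1}\lesssim\epsilon^2\Lambda$, and therefore
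$$\|g_{K+1}-f_{K+1}\|\lesssim\epsilon\sqrt{\log(1/\epsilon)}.$$
Together with (6), this proves (1). ∎

## B PROOF OF THEOREM 2

Let $q=\lfloor\frac1{40}\log_2\min\{K,1/\epsilon\}\rfloor$.

For bounded $q$, a lower bound $c\epsilon$ suffices. Take hyperedges $\{1,3,4\}$ and $\{2,3,4\}$, weights $w=(1,1)$ and $\widehat w=(e^\epsilon,1)$, scalar layer matrices $1$, and $X=\sqrt\mu$. The outputs are $X$ and $\widehat{\mathbf P}^KX$. The nontrivial eigenvalues of $\widehat{\mathbf P}$ are uniformly bounded away from $\pm1$. The outputs therefore differ by at least $c\operatorname{dist}(\sqrt\mu,\operatorname{span}\sqrt{\widehat\mu})\gtrsim\epsilon$.

Now fix $\rho=1/200$ and a sufficiently small absolute $\gamma>0$, and assume that $q$ is sufficiently large. The notation $o(\cdot)$ refers to $q\to\infty$.

### B.1 The Hypergraph

Place a triple of nodes at each site $x\in\mathbb Z/4^q\mathbb Z$. The union of any two adjacent triples is a hyperedge of weight one. Each triple is also a hyperedge, weighted so that its nodes have
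$$\mu=m(1+t\chi_x),\qquad\chi_x=(-1)^x,\qquad0\le t\le t_0:=2^{-10q}.$$
The large integer $m$ is chosen below. The required weight solves $\mu=w+2$ for native propagation and $\mu=\frac23w+\frac53$ for clique expansion. In both cases $|\partial_t\log w|\le2$.

On functions that are constant on triples, both rules give
$$Q_t=I-\frac1m(1+t\chi)^{-1}\Delta,\qquad\Delta f(x)=f(x)-\frac{f(x-1)+f(x+1)}2 .$$
Let $\mathsf T_t=\exp(-(1+t\chi)^{-1}\Delta)$, which is a Markov kernel.

### B.2 An Ideal Linear System

A feature vector consists of blocks $(u_j,b_j)\in\mathbb C\times\mathbb R$ for $1\le j\le q$, an accumulator $z$, and a spare coordinate $s$. The width is $3q+2$. Put
$$\theta_j=2\pi\,2^{-q-j},\qquad\varphi_j=\gamma\theta_j^2,\qquad N_j=\lceil\theta_j^{-2}\rceil,\qquad N=\sum_jN_j\le16^q .$$
The initial state $f_1$ has $u_j(x)=\rho e^{i\theta_jx}$, $b_j=1$, and $z=s=0$.

The system runs through epochs $j=1,\dots,q$, and epoch $j$ has $N_j$ rounds. Each round applies a rotation $U_x$ at each site and then applies $\mathsf T_t$. To define $U_x$, view $e^{i\theta_jx}$ as a unit vector in the $u_j$-plane, and set
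$$\mathbf a_x=(e^{i\theta_jx}-\chi_x\mathbf e_z)/\sqrt2 .$$
The rotation turns $\mathbf a_x$ toward $\mathbf e_{b_j}$ by the angle $\varphi=\varphi_j$ and fixes their orthogonal complement.

In the frame $(e^{i\theta_jx},\mathbf e_{b_j},\chi_x\mathbf e_z)$, it acts on coordinates $(r,b,\zeta)$ independently of $x$:
$$\zeta^+-\zeta=r-r^+=\frac{b\sin\varphi}{\sqrt2}+\frac{(r-\zeta)(1-\cos\varphi)}2,\qquad b^+=b\cos\varphi+\frac{r-\zeta}{\sqrt2}\sin\varphi .\tag{12}$$

**The state at $t=0$.** The state keeps the form $u_j=r_je^{i\theta_jx}$ and $z=\zeta\chi_x$, with $b_j$ independent of $x$. The kernel $\mathsf T_0$ multiplies $r_j$ by $e^{-(1-\cos\theta_j)}$ and $\zeta$ by $e^{-2}$. We claim that each round of epoch $j$ starts with
$$\rho/4\le r_j\le\rho,\qquad|b_j-1|\le2\gamma,\qquad0\le\zeta\le2\varphi_j .\tag{13}$$

Under these bounds, (12) transfers between $\varphi_j/2$ and $\varphi_j$ from $r_j$ to $\zeta$, and changes $b_j$ by at most $\varphi_j$. The next value of $\zeta$ is at most $3e^{-2}\varphi_j<\varphi_j/2$. This also suffices for the next epoch, since $\varphi_{j+1}=\varphi_j/4$. Finally, $N_j\varphi_j\le2\gamma$ and $\theta_j^2\sum_{l\le j}N_l\le2$. These give $|b_j-1|\le2\gamma$ and $r_j\ge\rho/e-2\gamma\ge\rho/4$, completing the induction.

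**The derivative at $t=0$.** Duhamel's formula gives
$$\dot{\mathsf T}_0=\int_0^1e^{-(1-\tau)\Delta}\chi\Delta e^{-\tau\Delta}\,d\tau .$$
This operator sends $1$ to $0$ and sends $\chi$ to the constant $1-e^{-2}$. It sends $e^{i\theta x}$ to $c_\theta\chi_xe^{i\theta x}$ with $0\le c_\theta\le\theta^2$. The derivative of the state therefore has the form
$$\partial_tu_j=\dot r_j\chi_xe^{i\theta_jx},\qquad\partial_tb_j=\dot b_j\chi_x,\qquad\partial_tz=Z .$$
A round of epoch $j$ acts on it in three steps:

1. It applies the linear map (12) to $(\dot r_j,\dot b_j,Z)$.
2. It multiplies every $\dot r_l$ and $\dot b_l$ by a factor in $[0,\frac12]$.
3. It adds at most $\theta_l^2$ to each $\dot r_l$, and adds $(1-e^{-2})\zeta^+$ to $Z$.

Inductively, $|(\dot r_l,\dot b_l)|\le0.1$ for all $l$, and $0\le Z\le q$. Indeed, step 1 moves the vector by at most $(q+1)\varphi_j=o(1)$, so steps 2 and 3 restore the first bound. By (12), step 1 changes $Z$ by at most $0.1\varphi_j$. Since $\zeta^+\in[\varphi_j/2,3\varphi_j]$, each round increases $Z$ by between $\varphi_j/4$ and $3\varphi_j$. Hence $Z\le6\gamma q\le q$ throughout, and at the end
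$$Z\ge\gamma q/4 .$$

**Finite $t$.** Use the norm $\max_x|f(x)|$. The rotations and $\mathsf T_t$ are contractions, and the first two derivatives of $\mathsf T_t$ are bounded. Every state thus has first derivative $O(\sqrt qN)$ and second derivative $O(\sqrt qN^2)$.

For $t\le t_0$, all states are consequently within $o(\varphi_q)$ of their values at $t=0$. By Taylor's theorem, the final accumulators satisfy
$$z_{t_0}(x)-z_0(x)\ge\gamma qt_0/5\quad\text{for every }x.\tag{14}$$

### B.3 Replacing Rotations by Folds

A network must apply the same map at all nodes. For a unit vector $\nu$, the *fold* with normal $\nu$ reflects the half-space $\{\langle\nu,p\rangle<0\}$ and fixes its complement. We realize each round's rotations by folds that do not depend on $t$.

Let $\mathcal U$ be the set of feature vectors for which all $|u_j|$, $|b_j-1|$, $|z|$, and $|s|$ are at most $1/100$. In epoch $j$, treat the residue classes of $x$ modulo $2^{q+j}$ one at a time. The angle
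$$\beta(p)=\arctan\big(\langle\mathbf a_x,p\rangle/b_j(p)\big)$$
is 2-Lipschitz on $\mathcal U$. Let $\beta^*$ be its value at site $x$ at the start of the round when $t=0$. At that moment, (13) shows that every site $x'$ in another class satisfies
$$\langle\mathbf a_x,f(x)-f(x')\rangle\ge\frac{\frac\rho4(1-\cos\theta_j)-4\varphi_j}{\sqrt2}\ge20\varphi_j,$$
provided $\gamma$ is small. Its angle is therefore at most $\beta^*-10\varphi_j$.

A site's own rotation moves it by at most $2\varphi_j$. Hence, for all $t\le t_0$, the other classes have angle below $\beta^*-5\varphi_j$ when the class of $x$ is treated. The class of $x$ has angle $\beta^*+o(\varphi_j)$.

Apply the folds with normals $\sin\beta_0\,\mathbf e_{b_j}-\cos\beta_0\,\mathbf a_x$, first for $\beta_0=\beta^*-\varphi_j/4$ and then for $\beta_0=\beta^*-3\varphi_j/4$. Both reflect the class of $x$ and fix all other sites. The two reflections compose to $U_x$. A round needs at most $2\cdot4^q$ folds, each with $|\beta_0|\le1/100$.

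### B.4 Replacing Folds by ReLU Layers

Let $M=2^{17q}$. Replace the fold with normal $\nu$ by successive projections onto the half-spaces $\{\langle\nu_l,p\rangle\ge0\}$, where
$$\nu_l=\sin(\pi l/M)\,\nu+\cos(\pi l/M)\,\mathbf e_s,\qquad l=1,\dots,M.$$
Consider a point with $s=0$. If $\langle\nu,p\rangle\ge0$, it stays fixed. Otherwise its $\nu$-component is turned through the angle $\pi$ and multiplied by $\cos^M(\pi/M)=1-O(1/M)$. On the ideal states, the error is $O(1/M)$ and the intermediate displacements are $O(\varphi_j)$.

Set $m=\lfloor K/N\rfloor\ge2^{35q}$ and give each round $m$ layers. Each layer applies $Q_t$ and then the next projection. Once the round's projections are exhausted, it applies the identity instead. Append fewer than $N$ further identity layers to reach depth $K$.

All these maps are nonexpansive in the maximum norm. Moreover, $Q_t-I=O(1/m)$ and $Q_t^m-\mathsf T_t=O(1/m)$. By telescoping, the total deviation from the ideal system is at most
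$$CN\Big(\frac{4^q}M+\frac{\sqrt q\,4^qM}m\Big)=o(t_0).\tag{15}$$
In particular, all states stay in $\mathcal U$.

On $\mathcal U$, each projection has the form $p\mapsto\operatorname{ReLU}(pO)O^\top$ with $O$ orthogonal. To see this, note that $\nu_l$ lies in the five-dimensional space of $(u_j,b_j,z,s)$ and that $|\langle\nu_l,\mathbf e_{b_j}\rangle|\le0.01$. Complete it to an orthonormal basis of that space using four vectors whose inner products with $\mathbf e_{b_j}$ are equal and at least $0.49$. In every other block, choose an orthonormal basis whose inner products with that block's $\mathbf e_b$ all equal $1/\sqrt3$.

Take these vectors as the columns of $O$. On $\mathcal U$, every coordinate except possibly the one along $\nu_l$ is positive, so ReLU performs exactly the required projection. For an identity layer, use a basis of the five-dimensional space with inner products $1/\sqrt5$.

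Let $O_k$ be the matrix for layer $k$, and let $O_0=I$. Take $W^{(k-1)}=O_{k-1}^\top O_k$ and $X=\sqrt m\,f_1$. The rows of $f_1$ have norm at most $2\sqrt q$. As in Appendix A.2, the input and output degree factors contribute only $O(t_0)\|X\|_F$. Thus (14) and (15) give
$$\|X^{(K)}(t_0)-X^{(K)}(0)\|_F\ge\Big(\frac{\gamma\sqrt q}{12}-C\Big)t_0\|X\|_F\gtrsim\sqrt q\,t_0\|X\|_F .$$

Finally, $\epsilon\le t_0$. Divide $[0,t_0]$ into $\lceil2t_0/\epsilon\rceil$ equal intervals. Across each interval, $\log w$ changes by at most $\epsilon$. Across at least one, the output changes by at least $c\sqrt q\,\epsilon\|X\|_F$. ∎

## C REMAINING PROOFS

### C.1 Proof of Corollary 1

Apply Theorem 1 at each fixed attack and take the supremum over attacks. The adversarial loss is then $w_{\min}C_e$-Lipschitz in $\log w$ for the $\ell_\infty$ norm. By duality,
$$\sum_ew_e|\partial_{w_e}\tilde{\mathcal L}|\le w_{\min}C_e,$$
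which gives the gradient bound. The loss is also $C_e$-Lipschitz in $w$ on $\{w\ge w_{\min}\}$, and $C_4$-Lipschitz in the spectral norm of each layer matrix.

We finish with the coupling of Hardt, Recht, and Singer (*Train faster, generalize better*, ICML 2016), as used by Anonymous (2026). Run SGD on two neighboring samples with the same initialization and indices, and let $\Delta_t$ be the parameter distance. A shared example multiplies $\Delta_t$ by at most $1+\eta_t\mu_W+\xi_t\mu_{W_e}$. The replaced example is drawn with probability $1/n$ and adds at most $2(\eta_tKC_4+\xi_tC_e)$.

Unroll this recursion and multiply by $\max\{C_4,C_e\}$. The result bounds the expected loss difference at every test example. Exchanging a training example with an independent test example gives the same bound for Gap. ∎

### C.2 Proof of Proposition 1

All unmarked norms here are Frobenius norms.

**Upper bound.** It suffices to consider $\epsilon\le\frac12$. Put $\mathsf N=I-\mathbf P$, $\widehat{\mathsf N}=I-\widehat{\mathbf P}$, and $U=(D_\mu D_{\widehat\mu}^{-1})^{1/2}$. Then
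$$\widehat{\mathsf N}-\mathsf N=\widehat{\mathsf N}(I-U^{-1})+UD_\mu^{-1/2}(\widehat L-L)D_\mu^{-1/2}+(U-I)\mathsf N .$$
Consequently,
$$|\langle Z,(\widehat{\mathsf N}-\mathsf N)F\rangle|\lesssim\epsilon\big(\|\widehat{\mathsf N}^{1/2}Z\|\,\|F\|+\|Z\|\,\|\mathsf N^{1/2}F\|\big).$$
Let $Y_k=\widehat X^{(k)}-X^{(k)}$. Expand the square as in Appendix A.2, and absorb the first term using (2). This gives
$$\|Y_{k+1}\|^2\le\|Y_k\|^2+C\epsilon^2+C\epsilon\|Y_k\|\,\|\mathsf N^{1/2}X^{(k)}\| .$$
The activations do not increase norms, so $\sum_k\|\mathsf N^{1/2}X^{(k)}\|^2\le2$. Thus $y=\max_{k\le K}\|Y_k\|$ satisfies $y^2\lesssim\epsilon^2K+\epsilon\sqrt K\,y$, and $y\lesssim\epsilon\sqrt K$.

**Lower bound.** Bounded $K$ is covered by the first example in Appendix B, so let $K$ be large. Use the hyperedges $\{1,3,4\}$ and $\{2,3,4\}$ with weights $(e^t,2)$. Dots denote derivatives at $t=0$. Let $\psi=\sqrt\mu$ and fix the width-two input $X=\psi(0)\mathbf e_1^\top$. Its norm is constant and can be made one by rescaling the input and the activations.

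Put $n_1=\mathbf e_1$ and $n_2=(\cos\varphi,\sin\varphi)$ for small $\varphi>0$. Let $\Pi_i$ project row $i$ onto $n_i^\perp$ and fix the other rows. Use orthogonal layer matrices that alternate between the frames $(n_i,n_i^\perp)$, $i=1,2$.

The degrees are proportional to $(1,2,3,3)$. In frame $i$, entry $(i,1)$ of $X$ therefore differs from zero and from all other entries. Give that layer's activation slope zero on a short interval centered at the actual value of this preactivation entry, and slope one elsewhere.

As the intervals shrink, the states in the original frame tend to $X$. Their derivatives tend to the solution of
$$Z_k=\Pi_{i(k)}(\mathbf PZ_{k-1}+\dot{\mathbf P}X),\qquad Z_0=0,$$
where $i(k)$ alternates between $1$ and $2$. Differentiating $\mathbf P\psi=\psi$ gives $\dot{\mathbf P}\psi=(I-\mathbf P)\dot\psi$. Since $\dot\psi_1=\psi_1/2$ and $\dot\psi_2=0$, both steps fix
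$$Z^*=\dot\psi\,\mathbf e_1^\top+\tfrac12\psi\,(-1,\cot\varphi),\qquad\|Z^*\|\gtrsim1/\varphi .$$

Suppose $\|F\|=1$ and $\|\Pi_2\mathbf P\Pi_1\mathbf PF\|^2=1-\eta^2$. The nontrivial eigenvalues of $\mathbf P$ are bounded away from $\pm1$. Hence each of the four factors moves its argument by $O(\eta)$, and $F$ is within $O(\eta)$ of some $\psi h^\top$. It follows that $|\langle h,n_i\rangle|\lesssim\eta$ for $i=1,2$. Thus $|h|\lesssim\eta/\varphi$, which forces $\eta\gtrsim\varphi$.

Every two layers therefore contract $Z_k-Z^*$ by a factor at most $1-c\varphi^2$. Taking $\varphi=C/\sqrt K$ gives $\|Z_K\|\ge\|Z^*\|/2\gtrsim\sqrt K$. ∎
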